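\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A short proof of local stability for an intracellular delayed\\
HIV model with CTL immune response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the delayed HIV model of Allali, Harroudi and Torres, in which
the growth of cytotoxic T lymphocytes (CTL) depends on both uninfected and
infected cells. Away from the two threshold cases, the local stability of
its nonnegative equilibria is decided by one inequality, the same for all
equilibria and all delays. No characteristic determinant is expanded, and
neither the Routh--Hurwitz criterion nor a continuation in the delay is
used. The argument recovers the three known stability theorems. It also
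shows that the equilibrium with CTL response, whenever it is positive, is
locally asymptotically stable for every delay, which had been left open.
For completeness, we prove directly the well-posedness of the model and,
for the associated finite-horizon treatment problem, the necessary
optimality conditions and the existence of an optimal control pair.
\end{abstract}

\noindent\textbf{Keywords:} HIV modeling, intracellular delay, CTL response,
local stability, optimal control.

% --------------------------------------

\section{Introduction}

The human immunodeficiency virus (HIV) reproduces inside CD4+ T cells. The
host opposes it with cytotoxic T lymphocytes (CTL), which destroy infected
cells. A basic question about any model of this interaction is whether its
steady states stay stable once the time between the infection of a cell and
the release of new virions is taken into account.

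In the classical model \cite{NB}, CTL growth is proportional to the product
of the concentrations of infected cells and of CTL. Delayed versions are
studied locally in \cite{RSTM,ZZ} and globally, by Lyapunov functionals, in
\cite{SWW}. In \cite{CRS}, CTL growth is proportional to the concentration
of uninfected cells as well. A delay is added to that model in \cite{RST},
and free virus is added by Allali, Harroudi and Torres \cite{AHT}, who
arrive at the system
\begin{equation}
\label{model}
\begin{cases}
\dot x(t)=\lambda-dx(t)-\beta x(t)v(t),\\
\dot y(t)=\beta x(t-\tau)v(t-\tau)-ay(t)-py(t)z(t),\\
\dot v(t)=aNy(t)-\mu v(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t).
\end{cases}
\end{equation}
The unknowns $x$, $y$, $v$, $z$ measure uninfected cells, infected cells,
free virus and CTL. The delay $\tau$ is nonnegative, and all other
parameters are positive.

We take the main result of \cite{AHT} to be its stability classification,
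Theorems 2--4, which concerns a disease-free equilibrium $E_f$ and two
endemic equilibria $E_1$ and $E_2$. There, each equilibrium is treated
separately. The characteristic determinant is expanded, and its roots are
located for $\tau=0$, explicitly or by the Routh--Hurwitz criterion.
Crossings of the imaginary axis are then examined through polynomials of
degree four, six and eight. For $E_2$ the last step is inconclusive, and
stability for $\tau>0$ is posed as an open question. It is recorded as still
open in \cite{VT}, where a discrete-time version of \eqref{model} is studied,
and we know of no later treatment.

Here all three equilibria and all delays are handled at once
(Theorem~\ref{thm:main}). We reduce the eigenvalue problem to two scalar
equations and take the real part of one of them. Estimating the delayed term
by its modulus is a familiar device. The closest use of it known to us is in
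\cite[Theorem 2.1]{RSTM}, on the imaginary axis and for the classical CTL
term. What we add is the observation that the CTL term of \eqref{model},
despite its dependence on $x$, contributes a nonnegative real part throughout
the right half-plane. In the language of circuit theory, it is a positive
real function \cite{Brune}, although no result of that theory is needed.

The other three theorems of \cite{AHT} are also reproved, by standard direct
arguments, so nothing below depends on that paper. Two points of
interpretation should be stated now. First, the stability criterion for $E_1$
requires $\beta N\lambda>d\mu$, which \cite{AHT} assumes in the proof rather
than in the statement. Second, the controls of \cite{AHT} are defined only on
a finite interval, and we prove boundedness for all $t\ge0$ when they are
continued by constants. Remarks~\ref{rem:bound} and \ref{rem:compare} show
that neither condition can simply be dropped.

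Section~\ref{sec:2} deals with well-posedness and stability,
Section~\ref{sec:3} with optimal control, and Section~\ref{sec:4} concludes.

% --------------------------------------

\section{Analysis of the delayed model}
\label{sec:2}

Throughout, the initial functions are continuous and nonnegative on
$[-\tau,0]$, and stability refers to the space $C([-\tau,0];\mathbb R^4)$
with the supremum norm.

\subsection{Positivity and boundedness}
\label{sec:2:1}

To avoid repeating the argument later, we include the two treatments of
\cite{AHT} from the start:
\begin{equation}
\label{control}
\begin{cases}
\dot x(t)=\lambda-dx(t)-\beta(1-u_1(t))x(t)v(t),\\
\dot y(t)=\beta(1-u_1(t))x(t-\tau)v(t-\tau)-ay(t)-py(t)z(t),\\
\dot v(t)=aN(1-u_2(t))y(t)-\mu v(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t).
\end{cases}
\end{equation}
Solutions are locally absolutely continuous for $t\ge0$. Model \eqref{model}
is the case $u_1=u_2=0$. The present subsection is not needed for the
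stability proof.

\begin{theorem}
\label{thm:wp}
Let $u_1,u_2:[0,\infty)\to[0,1]$ be measurable. Then \eqref{control} has a
unique solution on $[0,\infty)$ with the given initial functions. It is
nonnegative, and on each compact interval it has a bound independent of
$u_1,u_2$. If $u_1$ is constant on some half-line $[T,\infty)$, as in
\eqref{model}, then the solution is bounded on $[0,\infty)$.
\end{theorem}

\begin{proof}
The right-hand side is polynomial in the present and delayed states, with
bounded measurable coefficients. Hence there is a unique local solution, and
it continues as long as it stays bounded \cite[Chapter 2]{HVL}. The equations
for $x$ and $z$ have the form $\dot\xi=k(t)\xi+k_0$ with $k_0\ge0$, so
$x,z\ge0$. With $x$ and $z$ regarded as known, variation of constants turns
the equations for $(y,v)$ into a linear Volterra system with nonnegative
kernel and data. Its Picard iterates are nonnegative, so $y,v\ge0$.

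From $\dot x\le\lambda-dx$ we get
$x\le M:=\max\{\lambda/d,\max_{[-\tau,0]}x\}$. Therefore
\[
\dot y\le\beta Mv(t-\tau),\qquad \dot v\le aNy,\qquad \dot z\le cMyz .
\]
Gronwall's inequality, applied to $\max_{[-\tau,t]}(y+v)$ and then to $z$,
gives bounds on bounded intervals that do not involve the controls. In
particular, the solution is global.

Let $u_1$ be constant on $[T,\infty)$. Put $S(t)=x(t-\tau)+y(t)$ and
$W=y+pz/(cM)$. For almost every $t\ge T+\tau$,
\[
\dot S\le\lambda-\min(a,d)S,\qquad
\dot v\le aNy-\mu v,\qquad
\dot W\le\beta Mv(t-\tau)-\min(a,h)W .
\]
These inequalities bound $y$, $v$ and $z$, in this order.
\end{proof}

\begin{remark}
\label{rem:bound}
The last assertion fails for arbitrary controls on $[0,\infty)$. Take
$\tau>0$, $z\equiv0$, $u_2\equiv0$ and $t_k=2k\tau$. Let $u_1=1$ on the
intervals $[t_k,t_k+\tau)$ and $u_1=0$ elsewhere. For $0\le s\le\tau$ we have
$x(t_k+s)\ge\lambda se^{-d\tau}$ and $v(t_k+s)\ge e^{-\mu\tau}v(t_k)$.
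Integrating the equations for $y$ and $v$ on $[t_k+\tau,t_{k+1}]$ gives
\[
v(t_{k+1})\ge\tfrac16\,aN\beta\lambda\tau^3e^{-(a+d+2\mu)\tau}\,v(t_k).
\]
Thus $v$ is unbounded if $v(0)>0$ and $\beta$ is large.
\end{remark}

\subsection{The equilibria and the linearized problem}
\label{sec:2:2}

As in \cite{VT}, define
\[
R_0=\frac{\beta N\lambda}{d\mu},\qquad
R_1=\frac{\beta N(\lambda\mu c-\beta aNh)}{\mu^2cd}<R_0 .
\]
The nonnegative equilibria of \eqref{model} are
\begin{align*}
E_f&=\Big(\frac\lambda d,\,0,\,0,\,0\Big),\\
E_1&=\Big(\frac{\mu}{\beta N},\,\frac{d\mu(R_0-1)}{a\beta N},\,
\frac{d(R_0-1)}{\beta},\,0\Big)&&\text{if }R_0>1,\\
E_2&=\Big(\frac{\mu R_1}{\beta N},\,\frac{h\beta N}{c\mu R_1},\,
\frac{ah\beta N^2}{c\mu^2R_1},\,\frac{a(R_1-1)}{p}\Big)&&\text{if }R_1>1 .
\end{align*}
For any one of them, written $(\bar x,\bar y,\bar v,\bar z)$, set
\[
b=\beta\bar v,\qquad \alpha=a+p\bar z,\qquad
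r=\frac{\beta aN\bar x}{\mu},\qquad m=h-c\bar x\bar y .
\]
Substitution gives
\begin{equation}
\label{table}
\begin{array}{lllll}
E_f:\quad & b=0,\quad & \bar z=0,\quad & r=\alpha R_0,\quad & m=h;\\[1mm]
E_1: & b>0, & \bar z=0, & r=\alpha, & m=\mu^2cd\,(1-R_1)/(a\beta^2N^2);\\[1mm]
E_2: & b>0, & \bar z>0, & r=\alpha, & m=0 .
\end{array}
\end{equation}

A number $\zeta\in\mathbb C$ is a \emph{characteristic root} if the
linearization of \eqref{model} at the equilibrium has a nonzero solution
$e^{\zeta t}(X,Y,V,Z)$ with $X,Y,V,Z$ constant, that is, if
\begin{equation}
\label{eig}
\begin{aligned}
(\zeta+d+b)X&=-\beta\bar xV, &\qquad
(\zeta+\alpha)Y+p\bar yZ&=e^{-\zeta\tau}(bX+\beta\bar xV),\\
(\zeta+\mu)V&=aNY, &
(\zeta+m)Z&=c\bar z(\bar yX+\bar xY).
\end{aligned}
\end{equation}
The only result of stability theory that we use is the principle of
linearized stability \cite[Chapter VII]{DGVW}: an equilibrium of an
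autonomous retarded equation with $C^1$ right-hand side is locally
asymptotically stable if all characteristic roots have negative real part,
and is unstable if some root has positive real part.

Let $\re\zeta\ge0$, and put
\[
G=\frac{\mu}{(\zeta+\mu)(\zeta+d+b)},\qquad
K=re^{-\zeta\tau}(\zeta+d)\,G .
\]
The two equations on the left of \eqref{eig} give $V=aNY/(\zeta+\mu)$ and
$X=-rGY$, and also $bX+\beta\bar xV=-(\zeta+d)X$. Moreover,
$r\bar y=b\bar x$, because $aN\bar y=\mu\bar v$. Hence $\zeta$ is a
characteristic root exactly when the system
\begin{align}
(\zeta+\alpha)Y+p\bar yZ&=KY,\label{eqY}\\
(\zeta+m)Z&=c\bar x\bar z\,(1-bG)\,Y\label{eqZ}
\end{align}
has a solution $(Y,Z)\ne(0,0)$.

\subsection{Stability of the disease-free and endemic equilibria}
\label{sec:2:3}

\begin{theorem}
\label{thm:main}
For every delay $\tau\ge0$, the following statements hold for \eqref{model}.
\begin{enumerate}
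\item $E_f$ is locally asymptotically stable if $R_0<1$, and unstable if
$R_0>1$.
\item Let $R_0>1$. Then $E_1$ is locally asymptotically stable if $R_1<1$,
and unstable if $R_1>1$.
\item $E_2$ is locally asymptotically stable if $R_1>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Stability.} Suppose that, in one of the three cases claimed to be
stable, there is a root $\zeta$ with $\re\zeta\ge0$. Roots come in conjugate
pairs, so we may assume that $\zeta$ lies in the closed first quadrant $Q$.
The denominator of $G$ is then a product of two nonzero elements of $Q$, and
$|\zeta+\mu|\ge\mu$. Thus
\begin{equation}
\label{G}
\im G\le0,\qquad |G|\le\frac1{|\zeta+d+b|}.
\end{equation}
It follows that
\[
|K|\le r\,\frac{|\zeta+d|}{|\zeta+d+b|}<\alpha,
\]
since $b=0$ and $r<\alpha$ at $E_f$, while $b>0$ and $r=\alpha$ at $E_1$ and
$E_2$. It also follows that $|bG|\le b/(d+b)<1$ and $\im(1-bG)\ge0$, so
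$1-bG$ is a nonzero element of $Q$.

Take a nonzero solution $(Y,Z)$ of \eqref{eqY}--\eqref{eqZ}. At $E_f$ and
$E_1$ we have $\bar z=0$ and $m>0$, so $Z=0$ and we may take $Y=1$. At $E_2$,
equation \eqref{eqY} shows that $Y=0$ would force $Z=0$, so again we may take
$Y=1$. There \eqref{eqZ} reads $\zeta Z=c\bar x\bar z(1-bG)$, so $\zeta\ne0$
and $Z$ is a quotient of two nonzero elements of $Q$. In every case,
$\re Z\ge0$. The real part of \eqref{eqY} now gives the contradiction
\[
\alpha\le\re(\zeta+\alpha+p\bar yZ)=\re K\le|K|<\alpha .
\]

\emph{Instability.} At $E_f$, the pair $(1,0)$ solves
\eqref{eqY}--\eqref{eqZ} whenever $\zeta+a=K$. If $R_0>1$, then $\zeta+a-K$
equals $a(1-R_0)<0$ at $\zeta=0$ and tends to $+\infty$ along the positive
real axis, so there is a positive root. At $E_1$ with $R_1>1$, the choice
$\zeta=-m>0$ turns \eqref{eqZ} into $0=0$. The remaining equation \eqref{eqY},
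being homogeneous in two unknowns, has a nonzero solution.
\end{proof}

\begin{remark}
\label{rem:compare}
The quantities $N\beta\lambda-d\mu$ and
$\beta N(\mu c\lambda-\beta haN)-\mu^2cd$ used in \cite{AHT} have the signs of
$R_0-1$ and $R_1-1$. Hence items 1, 2 and 3 contain Theorems 2, 3 and 4 of
\cite{AHT}, the last of which is the case $\tau=0$ of item 3. The hypothesis
$R_0>1$ in item 2 is made in the first line of the corresponding proof there.
It cannot be omitted. If $R_0<1$, then $R_1<1$, and the formula for $E_1$
defines an equilibrium with negative components. For it, $d+b=dR_0>0$, the
reduction to \eqref{eqY}--\eqref{eqZ} is still valid, and $K=a/R_0>a$ at
$\zeta=0$. The argument used for $E_f$ then yields a positive root.

Item 3 does not conflict with the example that follows Theorem 4 in
\cite{AHT}. The values of $\omega$ listed there are not real, whereas a root
$\zeta=i\omega$ on the imaginary axis requires a real $\omega$.
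\end{remark}

\begin{remark}
\label{rem:RST}
The model of \cite{RST} is obtained from \eqref{model} by deleting the third
equation and replacing $v$ by $y$. At its positive equilibrium, when this
exists, the eigenvalue problem reduces to \eqref{eqY}--\eqref{eqZ} with
$b=\beta\bar y$, $r=\beta\bar x=\alpha$, $m=0$ and $G=1/(\zeta+d+b)$. This $G$
also satisfies \eqref{G}. That equilibrium is therefore locally asymptotically
stable for every $\tau\ge0$, which answers the first open question of
\cite[Section 6]{RST}.
\end{remark}

% --------------------------------------

\section{Optimal control}
\label{sec:3}

Theorems 5 and 6 of \cite{AHT} are derived there from a minimum principle for
delayed systems (see \cite{GKM}) and from an existence theorem of \cite{FR}.
Because the control set is convex and the dynamics is affine in the controls,
the classical arguments of first variation and weak compactness suffice. We
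give them in full and claim no novelty for these methods.

\subsection{The optimization problem and its necessary conditions}
\label{sec:3:1}

Fix $t_f,A_1,A_2>0$ and the initial functions. Let $U$ be the set of
measurable maps $u=(u_1,u_2):[0,t_f]\to[0,1]^2$. The problem is to maximize
\[
J(u)=\int_0^{t_f}\Big(x+z-\frac{A_1}2u_1^2-\frac{A_2}2u_2^2\Big)\,dt
\]
over $U$, subject to \eqref{control}. We continue each control by zero, or by
any constant in $[0,1]$, after $t_f$. By Theorem~\ref{thm:wp}, the state
$q=(x,y,v,z)$ is then unique, nonnegative and bounded for all $t\ge0$. This is
the first assertion of \cite[Theorem 5]{AHT}. To state the rest, let $\chi$ be
the indicator function of $[0,t_f-\tau]$, with $\chi=0$ if $\tau>t_f$.

\begin{theorem}
\label{thm:nec}
Let $u^*\in U$ be optimal, with state $q^*=(x^*,y^*,v^*,z^*)$. There is an
absolutely continuous $\psi:[0,t_f]\to\mathbb R^4$ with $\psi(t_f)=0$ such
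that, almost everywhere,
\begin{equation}
\label{adj}
\begin{cases}
\dot\psi_1=1+\psi_1\big[d+\beta(1-u_1^*)v^*\big]-c\psi_4y^*z^*
-\chi\beta v^*\,\psi_2(t+\tau)\big(1-u_1^*(t+\tau)\big),\\
\dot\psi_2=\psi_2(a+pz^*)-aN\psi_3(1-u_2^*)-c\psi_4x^*z^*,\\
\dot\psi_3=\beta\psi_1(1-u_1^*)x^*+\mu\psi_3
-\chi\beta x^*\,\psi_2(t+\tau)\big(1-u_1^*(t+\tau)\big),\\
\dot\psi_4=1+p\psi_2y^*+\psi_4(h-cx^*y^*),
\end{cases}
\end{equation}
and $u_i^*=\min(1,\max(0,\rho_i))$ for $i=1,2$, where
\[
\rho_1=\frac{\beta}{A_1}\big[\psi_2\,x^*(t-\tau)v^*(t-\tau)-\psi_1x^*v^*\big],
\qquad
\rho_2=\frac{aN}{A_2}\,\psi_3y^* .
\]
Functions shown without an argument are evaluated at $t$.
\end{theorem}

\begin{proof}
After reversing time, \eqref{adj} is a linear delay system with bounded
coefficients and zero history. Let $\psi$ be its solution. Write
\eqref{control} as $\dot q=f(q,q_\tau,u)$, where $q_\tau(t)=q(t-\tau)$, and set
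\[
H(q,q_\tau,u,\psi)=\frac{A_1}2u_1^2+\frac{A_2}2u_2^2-x-z
+\psi\cdot f(q,q_\tau,u).
\]
If $[t]$ denotes evaluation along $(q^*,q^*_\tau,u^*,\psi)$, then
\begin{equation}
\label{Hform}
\dot\psi(t)=-H_q[t]-\chi(t)H_{q_\tau}[t+\tau],\qquad
H_{u_i}[t]=A_i\big(u_i^*(t)-\rho_i(t)\big).
\end{equation}

Put $\tilde u_i=\min(1,\max(0,\rho_i))$ and $\eta=\tilde u-u^*$. For
$0<\varepsilon\le1$, the control $u=u^*+\varepsilon\eta$ belongs to $U$. Let
$q=q^*+\delta$ be its state, so that $\delta=0$ on $[-\tau,0]$. By
Theorem~\ref{thm:wp}, all states on $[-\tau,t_f]$ lie in one compact set, on
which $f$ is Lipschitz. Gronwall's inequality therefore gives
$\delta=O(\varepsilon)$ uniformly on $[0,t_f]$.

We have $-J(u)=\int_0^{t_f}(H-\psi\cdot\dot q)\,dt$, and likewise for $u^*$.
Integrating by parts, with $\delta(0)=\psi(t_f)=0$, and expanding the
polynomial $H$, we obtain
\[
J(u^*)-J(u)=\int_0^{t_f}\Big((\dot\psi+H_q[t])\cdot\delta(t)
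+H_{q_\tau}[t]\cdot\delta(t-\tau)+\varepsilon H_u[t]\cdot\eta\Big)dt
+O(\varepsilon^2).
\]
After a shift of the variable in the second term, the terms in $\delta$ cancel
by \eqref{Hform}. Since $\tilde u_i$ is the point of $[0,1]$ nearest to
$\rho_i$, we have $(\tilde u_i-\rho_i)\eta_i\le0$, that is,
$(u_i^*-\rho_i)\eta_i\le-\eta_i^2$. Consequently,
\[
0\le J(u^*)-J(u)\le
-\varepsilon\int_0^{t_f}\big(A_1\eta_1^2+A_2\eta_2^2\big)\,dt+O(\varepsilon^2).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\eta=0$ almost
everywhere.
\end{proof}

\subsection{Existence of optimal controls}
\label{sec:3:2}

\begin{theorem}
\label{thm:ex}
The functional $J$ attains its maximum on $U$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:wp}, the states, and hence their derivatives, are bounded
on $[0,t_f]$ uniformly over $U$. In particular, $\sup_UJ<\infty$. Let $u^n$ be
a maximizing sequence, with states $q^n$. The set $U$ is bounded, closed and
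convex in $L^2$, so along a subsequence $u^n$ converges weakly to some
$u^*\in U$. By the Arzel\`a--Ascoli theorem, we may also assume that $q^n$
converges uniformly on $[-\tau,t_f]$ to some $q^*$. As $f$ is affine in $u$, we
can pass to the limit in
\[
q^n(t)=q^n(0)+\int_0^tf(q^n,q^n_\tau,u^n)\,ds .
\]
Thus $q^*$ is the state of $u^*$. The weak lower semicontinuity of the $L^2$
norm gives $J(u^*)\ge\lim J(u^n)=\sup_UJ$.
\end{proof}

% --------------------------------------

\section{Conclusion}
\label{sec:4}

The stability statements for model \eqref{model} rest on two facts about the
closed right half-plane: the delayed infection term has modulus less than the
removal rate of infected cells, and the CTL term has nonnegative real part.
Neither fact depends on the length of the delay. This gives one short proof of
the three stability theorems of \cite{AHT}, and shows that the positive
equilibrium is locally asymptotically stable for all delays, both in that
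model and in the model of \cite{RST}. We have not considered the threshold
cases $R_0=1$ and $R_1=1$, nor global stability. Uniqueness of the optimal
control, which is mentioned in the abstract of \cite{AHT} but in none of its
theorems, is not claimed here.

% --------------------------------------

\end{document}
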